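# UNDECIDABILITY OF OPTIMALITY CONDITIONS FOR SEMILINEAR ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking-type optimal control problems with Tikhonov regularization and control constraints are considered. Known methods can sometimes confirm that a numerical solution is close to a local minimizer which satisfies the sufficient second-order condition. We show that, for elliptic systems, no algorithm decides these questions, even if the data are known exactly. We construct one state equation: a system of eleven equations on an annulus, with a coercive linear part, rational functions as coefficients, and a quadratic nonlinearity. Only the desired state varies, over two computable sequences of rational functions. For the first sequence, it is undecidable whether the zero control satisfies the sufficient condition, and whether it is a local minimizer. For the second sequence, no algorithm computes a control within a fixed distance of a local minimizer. The proof embeds a Collatz-type iteration in a linear Dirichlet problem. The case of a single equation remains open.

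## 1. Introduction

We study the problem (P) of minimizing

$$J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to the semilinear elliptic system

$$Ay+f(y)=(u,0)\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma, \tag{1.2}$$

and to the constraints

$$-b\le u_j(x)\le b\quad\text{a.e. in }\Omega,\quad j=1,2. \tag{1.3}$$

The state has values in $\mathbb R^m$, and the control acts in the first two equations. The numbers $\nu$ and $b$ are positive. The assumptions are listed at the end of this section.

Stability results and error estimates for nonconvex problems of this type usually rest on a sufficient second-order condition, see Casas and Tröltzsch [8] and Arada, Casas, and Tröltzsch [4]. This condition refers to the unknown solution. Mittelmann [15] tested it on discretized problems. Rösch and Wachsmuth [19] asked whether a given numerical solution is near a stationary point, or near a local minimizer, of the continuous problem. For a single equation they gave computable conditions under which the answer is positive and the sufficient condition holds. Further criteria are due to Akindeinde and Wachsmuth [3], Ahmad Ali, Deckelnick, and Hinze [2], Fuica and Jork [13], and Zheng and Mei [21].

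All these criteria are one-sided: if the test fails, nothing follows. In finite dimensions this defect can be removed in principle. For polynomial problems with rational data, local optimality and second-order conditions are decidable by Tarski's theorem [20], although the problem is NP-hard [16]. Problem (P) might be expected to behave in the same way, since its Hessian is a compact perturbation of $\nu I$.

We show that it does not. There are a fixed state equation with $m=11$, a fixed $\nu$, and two computable sequences of desired states with the following properties.

- For the first sequence, $\bar u=0$ is always stationary. It is undecidable whether $\bar u$ satisfies the sufficient condition, and whether it is a local or a global minimizer (Theorem 7.1, Corollary 7.2).
- For the second sequence, no algorithm returns, for every instance, a control within a fixed distance $r$ of a local minimizer. Moreover, both questions of [19] are undecidable for one fixed polynomial control (Theorem 7.3).
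- The mesh size needed to reach the accuracy $r/2$ has no computable lower bound. This is so even on the instances where all local minimizers satisfy the sufficient condition (Corollary 7.4).

It is essential that the data are exact. If they are accessible only through approximations, impossibility results are known already for convex programs [5]. If they are general elementary expressions, then even their vanishing is undecidable [18]. Our data are rational functions with rational coefficients, for which identities and inequalities are decidable. Earlier undecidability results for differential equations and operators concern solvability of general systems [1, 11], dynamics on unbounded time intervals [7], or infinite-volume limits [10]. We are not aware of such a result for a well-posed elliptic boundary value problem with exact analytic data on a bounded domain. Theorem 4.3 provides one.

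Several ingredients are borrowed. The coding of register machines by Collatz-type maps is due to Conway [9]. Generating functions for such maps appear in Berg and Meinardus [6], and the passage from orbits to undirected paths goes back to Post [17]. The new step is the exact realization of these maps by an elliptic system, using two Bergman spaces on the same annulus.

The results have two limitations. First, the operator $A$ is a nonsymmetric system that is coupled in its leading part, so the scalar problem of [19] is not covered. Second, the hard instances are degenerate or extremely close to degenerate ones. Hence there is no conflict with verification under a quantitative margin.

Section 2 recalls the optimality conditions. Section 3 introduces the iteration and explains our strategy. The linear system, the state equation, and the objective functional are treated in Sections 4–6. The main theorems are stated and proven in Section 7. Section 8 contains two examples.

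**Assumptions.** We identify $x\in\mathbb R^2$ with $z=x_1+ix_2$. We write $(v,w)=\int_\Omega v\cdot\bar w\,dx$ and denote the $L^2$-norm by $\|\cdot\|$. The problems constructed below satisfy the following conditions.

**(A1)** The domain is $\Omega=\{1<|z|^2<3\}$. With $t=|z|^2-2\in(-1,1)$ and the polar angle $\theta$, we have $dx=\frac12\,dt\,d\theta$ and $|\Omega|=2\pi$. A function on $\Omega$ is called *rational* if its real and imaginary parts are quotients of polynomials in $\mathbb Q[x_1,x_2]$ whose denominators have no zeros in $\bar\Omega$.

**(A2)** $A$ is a second-order operator in divergence form, including lower-order terms, with rational coefficients. There is $\delta_0>0$ with $\langle Ay,y\rangle\ge\delta_0\|y\|_{H^1}^2$ on $H_0^1(\Omega;\mathbb R^m)$.

**(A3)** $f$ is a quadratic polynomial map with integer coefficients, and (1.2) is uniquely solvable for every $u\in L^2$. The function $y_d$ and the numbers $\nu,b$ are rational.

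The number $b$ is arbitrary but fixed. For small $b$, the nonlinearity can be replaced by a monotone one, see Remark 5.2.

## 2. Optimality conditions for the continuous problem

We regard controls as complex-valued functions. Let $U_{ad}$ be the set given by (1.3), and let $j(u)=J(y(u),u)$ be the reduced functional. For our state equation, $j$ is a continuous polynomial of degree four on $L^2$, and it is weakly lower semicontinuous. Hence global minimizers exist.

A control $\bar u\in U_{ad}$ is *stationary* if

$$j'(\bar u)(u-\bar u)\ge0\qquad\forall u\in U_{ad}. \tag{2.1}$$

It satisfies the sufficient second-order condition (SSC) if, in addition, there is $\delta>0$ with

$$j''(\bar u)[v,v]\ge\delta\|v\|^2\qquad\forall v\in L^2. \tag{2.2}$$

This is the condition used in [19]. The bounds (1.3) will be inactive at all controls at which (SSC) is tested, so (2.2) coincides with the versions on critical cones. Local minimality may be understood in the sense of $L^2$ or of $L^\infty$. All statements below hold for both.

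## 3. The discrete iteration

Let $\mathbb N=\{1,2,\dots\}$, and let $g:\mathbb N\to\mathbb N$ have two distinct fixed points $n_+$ and $n_-$. We define

$$S_\pm=\{n:\ g^k(n)=n_\pm\text{ for some }k\ge0\},\qquad S_0=\mathbb N\setminus(S_+\cup S_-).$$

For $n\in S_\pm$, let $\tau(n)$ be the smallest such $k$. We also need the series

$$K(\xi,\zeta)=\sum_{n\ge1}\bigl(\xi^n+\xi^{g(n)}\bigr)\zeta^n,\qquad|\xi|,|\zeta|<1. \tag{3.1}$$

Two disjoint sets are *recursively inseparable* if no decidable set contains one of them and is disjoint from the other. The next lemma is a variant of Conway's construction [9].

**LEMMA 3.1.** *There is a computable map $g$ as above with the following properties.*

*(i) $K$ is a quotient of polynomials with integer coefficients, and the denominator has no zeros for $|\xi|,|\zeta|<1$.*

*(ii) Any two of the sets $S_+,S_-,S_0$ are recursively inseparable.*

*Proof.* Run the program with number $e$ on the input $e$. We say that $e$ has type $+$ if the output is $0$, type $-$ if there is another output, and type $0$ if the program does not stop.

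Any two types $\alpha\ne\alpha'$ are recursively inseparable. Indeed, let a decidable set $Z$ contain all numbers of type $\alpha$ and none of type $\alpha'$. Some program behaves according to $\alpha'$ on inputs in $Z$ and according to $\alpha$ on all other inputs. Its number can lie neither inside nor outside $Z$.

Take a universal register machine [14] that performs this run when started with $e$ in its first register. We may assume that it clears all registers before stopping, and that it has two stop instructions, one for each of the types $\pm$. Every other instruction either increments a register and jumps, or branches on whether a register is zero and decrements it if it is not.

Assign distinct primes $p_l$ to the registers and $P_i$ to the instructions, and let $q$ be the product of all these primes. Code the configuration with instruction $i$ and register contents $k_l$ by $P_i\prod_lp_l^{k_l}$. If $n$ is divisible by exactly one $P_i$, and $i$ is not a stop instruction, let $g(n)$ be the result of executing instruction $i$. Otherwise put $g(n)=n$. Then $g(n)/n$ depends only on $n$ modulo $q$.

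Let $n_\pm$ be the primes of the stop instructions. The code of the initial configuration belongs to $S_\alpha$ if $e$ has type $\alpha$. This proves (ii).

For $l=1,\dots,q$ we have $g(l+qk)=g(l)+d_lk$ with positive integers $d_l$. Hence

$$K(\xi,\zeta)=\frac{\xi\zeta}{1-\xi\zeta}+\sum_{l=1}^q\frac{\xi^{g(l)}\zeta^l}{1-\xi^{d_l}\zeta^q},$$

which proves (i). $\square$

This map $g$ is fixed until Section 8. Let $\mathcal G$ be the undirected graph with vertices $(1,n)$ and $(2,n)$, $n\in\mathbb N$, in which $(1,n)$ is joined to $(2,n)$ and to $(2,g(n))$.

**LEMMA 3.2.** *There is a walk in $\mathcal G$ from $(1,n)$ to $(1,n_\pm)$ if and only if $n\in S_\pm$. Every such walk has length at least $\tau(n)$.*

*Proof.* Since $n_\pm$ are fixed points, $n$ and $g(n)$ always lie in the same one of the three sets. So a walk cannot leave this set, and $\tau$ changes by at most one along an edge. Conversely, $(1,n)$ is connected to $(1,g(n))$ through $(2,g(n))$. $\square$

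Our strategy is as follows. The vertices of $\mathcal G$ will be Laurent monomials in two different complex coordinates on $\Omega$. One rational coefficient will couple two monomials exactly when they are joined by an edge. The solution of an elliptic system is then a sum over walks. This produces a number $\beta_n$ that is positive on $S_+$, negative on $S_-$, and zero on $S_0$. The system serves as the adjoint equation of (P), where $\beta_n$ perturbs an exactly degenerate functional.

## 4. A linear elliptic system

We define the rational functions

$$\gamma=\Bigl(\frac{1+it}{1-it}\Bigr)^2=e^{4i\arctan t},\qquad\omega=\frac4{1+t^2},\qquad\Theta=z\bar\gamma .$$

The map $\Theta$ rotates each circle $|z|=\text{const}$. It is an area-preserving diffeomorphism of $\bar\Omega$ with the rational inverse $z\mapsto z\gamma$. Thus the first-order operators

$$D_1v=\partial_zv,\qquad D_2v=\bigl(\partial_{\bar z}(v\circ\Theta^{-1})\bigr)\circ\Theta$$

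have rational coefficients. For $n\in\mathbb Z$ we put $e_{1,n}=z^n$ and $e_{2,n}=\bar\Theta^{-n}$.

**LEMMA 4.1.** *For $l=1,2$, the expression $\|D_lv\|$ is an equivalent norm on $H_0^1(\Omega;\mathbb C)$. The orthogonal complement $\mathcal B_l$ of $D_lH_0^1$ in $L^2(\Omega;\mathbb C)$ has the orthogonal basis $(e_{l,n})_{n\in\mathbb Z}$.*

*Proof.* Integration by parts gives $\|\partial_zv\|^2=\|\partial_{\bar z}v\|^2=\frac14\|\nabla v\|^2$ on $H_0^1$. By Weyl's lemma, the complement of $\partial_zH_0^1$ is the Bergman space of holomorphic $L^2$-functions. It has the orthogonal basis $(z^n)_{n\in\mathbb Z}$. Likewise, the complement of $\partial_{\bar z}H_0^1$ has the basis $(\bar z^{-n})_{n\in\mathbb Z}$. Composition with $\Theta$ is unitary on $L^2$ and an isomorphism of $H_0^1$, which gives the claim for $l=2$. $\square$

The following identity is the reason for the choice of $\Theta$. It separates both exponents, whereas rotational symmetry alone would only force them to be equal.

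**LEMMA 4.2.** *For all $k,l\in\mathbb Z$,*

$$\int_\Omega z^k\,\Theta^{-l}\,\omega\,dx=\begin{cases}2\pi^2&\text{if }k=l=0,\\0&\text{otherwise.}\end{cases} \tag{4.1}$$

*Proof.* The integrand equals $z^{k-l}\gamma^l\omega$. Its integral over $\theta$ vanishes unless $k=l$. In that case we substitute $\psi=4\arctan t$, so that $d\psi=\omega\,dt$. The integral becomes $\pi\int_{-\pi}^\pi e^{il\psi}\,d\psi$. $\square$

Now we introduce the rational functions

$$a=\frac\omega{16}\,K\Bigl(\frac\Theta2,\frac1{2z}\Bigr),\qquad a_*=\frac\omega{32}\bigl(z^{-n_+}-z^{-n_-}\bigr). \tag{4.2}$$

On $\bar\Omega$ we have $|\Theta/2|\le\sqrt3/2$ and $|1/(2z)|\le1/2$. Hence the series for $a$ converges uniformly, $|a|\le\frac12$, and $|a_*|\le\frac14$. We set

$$E=\begin{pmatrix}0&\bar a&0\\a&0&0\\a_*&0&0\end{pmatrix},\qquad M=(I-E)^{-1},\qquad Dp=(D_1p_1,D_2p_2,D_2p_3).$$

The operator norm of $E(x)$ is at most $3/4$. Therefore $M$ is rational and its Hermitian part is uniformly positive definite. By Lemma 4.1, the form $(MDp,Dv)$ is coercive on $H_0^1(\Omega;\mathbb C^3)$. Finally, let

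$$s_n=\bigl((z/8)^n,0,0\bigr),\qquad n\in\mathbb N .$$

**THEOREM 4.3.** *Let $p\in H_0^1(\Omega;\mathbb C^3)$ be the unique solution of*

$$(MDp,Dv)=(Ms_n,Dv)\qquad\forall v\in H_0^1(\Omega;\mathbb C^3), \tag{4.3}$$

*and put $X=M(s_n-Dp)$. Then the third component of $X$ is a real constant $\beta_n$, and*

$$\beta_n>0\ \text{ for }n\in S_+,\qquad\beta_n<0\ \text{ for }n\in S_-,\qquad\beta_n=0\ \text{ for }n\in S_0. \tag{4.4}$$

*Moreover, $|\beta_n|\le(3/4)^{\tau(n)}\le1$ for $n\in S_+\cup S_-$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal B_1\times\mathcal B_2\times\mathcal B_2$. Equation (4.3) says that $\Pi X=X$. We apply $\Pi$ to $X-EX=s_n-Dp$ and use $\Pi Dp=0$ and $\Pi s_n=s_n$. This gives $X-\Pi EX=s_n$, and so

$$X=\sum_{k\ge0}(\Pi E)^ks_n,\qquad\|\Pi E\|\le\tfrac34 . \tag{4.5}$$

Let $\kappa_{l'l}\in\{0,1,2\}$ be the coefficient of $\xi^{l'}\zeta^l$ in $K$, with $\kappa_{l'l}=0$ unless $l,l'\ge1$. Since $\bar e_{2,l'}=\Theta^{-l'}$, termwise integration and (4.1) yield, for all $l,l'\in\mathbb Z$,

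$$(a\,e_{1,l},e_{2,l'})=(\bar a\,e_{2,l'},e_{1,l})=\frac{\pi^2}8\,2^{-l-l'}\kappa_{l'l}.$$

These numbers are nonnegative. They are positive exactly when $(1,l)$ and $(2,l')$ are joined in $\mathcal G$.

The third column of $E$ vanishes, so the third component does not affect the first two. Consequently, the coefficient of $e_{1,l}$ in the first component of $(\Pi E)^ks_n$ is nonnegative. It is positive exactly when $\mathcal G$ contains a walk of length $k$ from $(1,n)$ to $(1,l)$. By Lemma 3.2, the coefficient $c_\pm$ of $e_{1,n_\pm}$ in $X_1$ is positive for $n\in S_\pm$ and zero otherwise.

Again by (4.1),

$$(a_*e_{1,l},e_{2,l'})=\frac{\pi^2}{16}\,\delta_{l',0}\,(\delta_{l,n_+}-\delta_{l,n_-}).$$

The function $X_3$ is the projection of $a_*X_1$ onto $\mathcal B_2$. As $e_{2,0}=1$ and $\|1\|^2=2\pi$, we obtain $X_3=\frac\pi{32}(c_+-c_-)$. This proves (4.4).

By the length bound in Lemma 3.2, only the terms with $k>\tau(n)$ in (4.5) contribute to $X_3$. Together with $\|s_n\|\le\frac14\|1\|$, this gives the last claim. $\square$

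## 5. State equation

We use the scalar operator

$$Ly=-\operatorname{div}(\alpha\nabla y),\qquad\alpha=\frac1{4|x|^2},$$

with homogeneous Dirichlet conditions. It is a symmetric isomorphism from $Y=H^2\cap H_0^1(\Omega;\mathbb C)$ onto $L^2$, and $\|y\|_{L^\infty}\le C\|Ly\|$. On functions of $t$ alone it acts as $-d^2/dt^2$. In particular, $\chi=1-t^2$ satisfies $L\chi=2$.

The state is $(y_0,y_1,y_2,w)$ with values in $\mathbb C\times\mathbb R\times\mathbb C\times\mathbb C^3=\mathbb R^{11}$. All components vanish on $\Gamma$. The state equation reads

$$\begin{aligned}&Ly_0=u,\qquad Ly_1-|y_0|^2=0,\qquad Ly_2-y_0^2=0,\\&(Dw,MDv)+\varepsilon\bigl(y_2,(MDv)_3\bigr)=0\qquad\forall v\in H_0^1(\Omega;\mathbb C^3).\end{aligned} \tag{5.1}$$

The diagonal blocks of the linear part are coercive. We fix a rational $\varepsilon>0$ so small that the whole linear part is coercive. Then (5.1) has the form (1.2), and (A2) holds. Note that (5.1) does not depend on $n$.

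Let $D^*$ denote the formal adjoint of $D$.

**LEMMA 5.1.** *For every $u\in L^2$, system (5.1) has a unique solution. The map $y_0^2\mapsto(y_2,w)$ is complex linear and bounded in $L^2$. For all $n\in\mathbb N$,*

$$\frac1\varepsilon\bigl(w,D^*(Ms_n)\bigr)+\bigl(y_2,(Ms_n)_3\bigr)=\frac{\beta_n}2\int_\Omega\chi\,y_0^2\,dx. \tag{5.2}$$

*Proof.* The equations can be solved one after the other, the last one by the Lax–Milgram lemma. This gives the first two claims.

We test the last equation with the solution $p$ of (4.3) and insert $MDp=Ms_n-X$. Since $(Dw,X)=0$ and $X_3=\beta_n$, we find

$$(Dw,Ms_n)+\varepsilon\bigl(y_2,(Ms_n)_3\bigr)=\varepsilon\beta_n\int_\Omega y_2\,dx.$$

Finally, $\int_\Omega y_2\,dx=\frac12(y_2,L\chi)=\frac12\int_\Omega\chi y_0^2\,dx$. $\square$

**REMARK 5.2.** For $u\in U_{ad}$, the maximum principle gives $|\operatorname{Re}y_0|,|\operatorname{Im}y_0|\le b/2$. Outside this range, $f$ can be cut off to a piecewise polynomial $C^3$-function with bounded derivatives and Lipschitz constant $Cb$. Add $Cb\,y$ to $f$ and subtract it from $Ay$. Then $f$ is monotone and globally Lipschitz, as the nonlinearity in [19]. For small $b$ the operator $A$ stays coercive, and $j$ is unchanged on $U_{ad}$.

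## 6. Estimation of the objective functional

We first construct a quadratic form that is exactly degenerate. Let

$$\varphi=\frac{93}{280}-\frac{t^2}2+\frac{t^4}4-\frac{t^6}{10}+\frac{t^8}{56}.$$

Then $\varphi(\pm1)=0$, $\varphi'(\pm1)=\mp\frac{16}{35}$, and

$$L\varphi=\chi^3,\qquad L^2\varphi=\chi\,(6-30t^2).$$

Thus $\varphi/\chi$ is a polynomial that is positive on $[-1,1]$ and equals $\frac8{35}$ at $t=\pm1$. It follows that $L^2\varphi/\varphi$ is rational and equals $-105$ on $\Gamma$. We choose

$$\nu=\frac1{105},\qquad\rho=1+\nu\,\frac{L^2\varphi}\varphi,\qquad Q(y)=\nu\|Ly\|^2+\int_\Omega(1-\rho)|y|^2\,dx.$$

The function $\rho$ is rational and vanishes on $\Gamma$. We further put

$$\|y\|_\chi^2=\int_\Omega\chi|y|^2dx,\qquad\mu(y)=\int_\Omega\chi y^2dx,\qquad\Phi=\frac\varphi{\|\varphi\|_\chi}.$$

Every $y\in Y$ splits as $y=c\,\Phi+y^\perp$ with $c=c(y)=\int_\Omega\chi\Phi y\,dx\in\mathbb C$.

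**LEMMA 6.1.** *We have $Q(\Phi)=0$, and there is $c_Q>0$ such that*

$$Q(y)=Q(y^\perp)\ge c_Q\|Ly^\perp\|^2\qquad\forall y\in Y. \tag{6.1}$$

*Proof.* We use a fourth-order Picone identity, cf. [12]. Let $y$ be real, smooth on $\bar\Omega$, and zero on $\Gamma$. Then $\eta=y/\varphi$ is smooth on $\bar\Omega$, and

$$L(\varphi\eta^2)=2\eta\,Ly-\eta^2L\varphi-2\alpha\varphi|\nabla\eta|^2 .$$

We multiply by $L\varphi=\chi^3$ and integrate. Both $\chi^3$ and $\varphi\eta^2$ vanish on $\Gamma$, so the left-hand side gives $\int_\Omega(L^2\varphi/\varphi)\,y^2dx$. Hence

$$\frac1\nu Q(y)=\|Ly-\eta\chi^3\|^2+2\int_\Omega\alpha\chi^3\varphi\,|\nabla\eta|^2\,dx .$$

By density, and by treating real and imaginary parts separately, $Q\ge0$ on $Y$, and $Q(y)=0$ holds exactly if $y/\varphi$ is constant. Since $Q$ is semidefinite, this also gives $Q(y)=Q(y^\perp)$.

Suppose that (6.1) fails. Then there are $y_k$ with $c(y_k)=0$, $\|Ly_k\|=1$, and $Q(y_k)\to0$. Every weak limit $y$ satisfies $Q(y)=0$ and $c(y)=0$, so $y=0$. Then $y_k\to0$ in $L^2$ and $Q(y_k)\to\nu$, a contradiction. $\square$

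For rational numbers $\sigma\in(0,1]$, $\sigma_1$, $\sigma_2$, we consider the desired states

$$y_d=\Bigl(0,\ \ \tfrac12L\rho+\sigma_1,\ \ \sigma_2+\sigma(Ms_n)_3,\ \ \tfrac\sigma\varepsilon D^*(Ms_n)\Bigr). \tag{6.2}$$

They are rational functions, and their coefficients can be computed from $n$. From now on we write $y=y_0=L^{-1}u$ and $F(y)=j(u)-j(0)$.

**LEMMA 6.2.** *For the desired state (6.2),*

$$F(y)=\frac12Q(y)-\frac{\sigma_1}2\|y\|_\chi^2-\frac{\sigma_2+\sigma\beta_n}2\operatorname{Re}\mu(y)+N(y). \tag{6.3}$$

*Here $N$ is a continuous homogeneous polynomial of degree four on $Y$ that does not depend on $n,\sigma,\sigma_1,\sigma_2$. It satisfies*

$$N(e^{i\vartheta}y)=N(y)\quad\forall\vartheta\in\mathbb R,\qquad N(y)\ge\frac1{16\pi}\|y\|_\chi^4 . \tag{6.4}$$

*The derivative $N'(y)$ is represented by an $L^2$-function of norm at most $C\|Ly\|^3$.*

*Proof.* We expand the square in (1.1) and set $N(y)=\frac12(\|y_1\|^2+\|y_2\|^2+\|w\|^2)$. Since $\rho$ and $\chi$ vanish on $\Gamma$, we have

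$$\bigl(y_1,\tfrac12L\rho+\sigma_1\bigr)=\frac12\int_\Omega(\rho+\sigma_1\chi)|y|^2dx,\qquad(y_2,\sigma_2)=\frac{\sigma_2}2\mu(y).$$

The remaining mixed terms are given by (5.2). This proves (6.3).

Multiplying $y$ by $e^{i\vartheta}$ leaves $y_1$ unchanged and multiplies $(y_2,w)$ by $e^{2i\vartheta}$. So $N$ is invariant. The lower bound follows from $\int_\Omega y_1dx=\frac12\|y\|_\chi^2$ and the Cauchy–Schwarz inequality. Finally, $N$ is a sum of bounded quadratic forms on $L^2$, evaluated at $|y|^2$ and $y^2$. The last claim therefore follows from $\|y\|_{L^\infty}\le C\|Ly\|$. $\square$

We denote by $(\mathrm P_n^{\mathrm I})$ the problem with $(\sigma_1,\sigma_2)=(-\sigma,\sigma)$, and by $(\mathrm P_n^{\mathrm{II}})$ the problem with $(\sigma_1,\sigma_2)=(2\sigma,0)$. The rest of this section concerns $(\mathrm P_n^{\mathrm{II}})$, for which

$$F(y)=\frac12Q(y)-\sigma\|y\|_\chi^2-\frac{\sigma\beta_n}2\operatorname{Re}\mu(y)+N(y),$$

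$$F(e^{i\vartheta}y)=F(y)-\frac{\sigma\beta_n}2\operatorname{Re}\bigl((e^{2i\vartheta}-1)\mu(y)\bigr). \tag{6.5}$$

The constants $C$ and the smallness requirements on $\sigma$ below are independent of $n$, and $C$ is independent of $\sigma$.

**LEMMA 6.3.** *Let $\sigma$ be sufficiently small, and let $u=Ly$ be a stationary point of $(\mathrm P_n^{\mathrm{II}})$. Then $u$ is continuous, $|u|\le b/2$ on $\bar\Omega$, and $F'(y)=0$. With $c=c(y)$,*

$$|c|^2\le C\sigma,\qquad\|u\|\le C|c|,\qquad|\mu(y)-c^2|\le\tfrac14|c|^2 . \tag{6.6}$$

*If $n\notin S_0$, then $\mu(y)$ is real, and hence $|\operatorname{Im}c^2|\le\frac14|c|^2$.*

*Proof.* We test (2.1) with the zero control and use $|\beta_n|\le1$. This gives

$$Q(y)+4N(y)\le3\sigma\|y\|_\chi^2=3\sigma\bigl(|c|^2+\|y^\perp\|_\chi^2\bigr).$$

By (6.4), $|c|^2\le\|y\|_\chi^2\le12\pi\sigma$. By (6.1), $\|Ly^\perp\|^2\le C\sigma|c|^2$ for small $\sigma$. Since $\mu(y)=c^2+\mu(y^\perp)$, the estimates (6.6) follow.

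By Lemma 6.2, the gradient of $j$ at $u$ has the form $\nu u+L^{-1}R$ with $\|R\|\le C(\|u\|+\|u\|^3)\le C\sqrt\sigma$. Condition (2.1) says that $u$ is the pointwise projection of $-\nu^{-1}L^{-1}R$ onto the box. This function is continuous, and its modulus is at most $b/2$ for small $\sigma$. So the bounds are inactive and $F'(y)=0$.

Differentiating (6.5) at $\vartheta=0$ gives, for every $y\in Y$,

$$F'(y)(iy)=\sigma\beta_n\operatorname{Im}\mu(y). \tag{6.7}$$

This proves the last claim. $\square$

**LEMMA 6.4.** *Let $\sigma$ be sufficiently small, and let $u=Ly$ be a local minimizer of $(\mathrm P_n^{\mathrm{II}})$. Then $|c|^2\ge\sigma/C$. If $n\in S_\pm$, then*

$$\pm\operatorname{Re}c^2\ge\tfrac12|c|^2, \tag{6.8}$$

*and $u$ satisfies (SSC).*

*Proof.* By Lemma 6.3, the controls $u+sL\Phi$ are admissible for small real $s$. Hence

$$0\le F''(y)[\Phi,\Phi]=-2\sigma-\sigma\beta_n+N''(y)[\Phi,\Phi]\le-\sigma+C|c|^2 .$$

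This is the first claim.

Let $n\in S_\pm$. The controls $e^{i\vartheta}u$ are admissible, so (6.5) has a local minimum at $\vartheta=0$. By (6.6), $|\mu(y)|\ge\frac34|c|^2>0$. Thus $\pm\mu(y)\ge\frac34|c|^2$, and (6.6) gives (6.8).

It remains to prove (SSC). Since $F'(y)=0$ and $F-N$ is quadratic, Euler's identity gives

$$F''(y)[y,\eta]=2N'(y)\eta\qquad\forall\eta\in Y.$$

Differentiating (6.7) in the direction $\eta$ gives

$$F''(y)[iy,\eta]=2\sigma\beta_n\operatorname{Im}\int_\Omega\chi y\eta\,dx .$$

Let $\zeta\in Y$ with $c(\zeta)=0$. From these two formulas, (6.1), (6.4), and (6.6), we obtain for small $\sigma$

$$\begin{aligned}&F''(y)[y,y]=8N(y)\ge\tfrac1{2\pi}|c|^4,&&|F''(y)[y,\zeta]|\le C|c|^3\|L\zeta\|,\\&F''(y)[iy,iy]\ge\tfrac32\sigma|\beta_n||c|^2,&&|F''(y)[iy,\zeta]|\le C\sigma|\beta_n||c|\,\|L\zeta\|,\\&F''(y)[\zeta,\zeta]\ge\tfrac12c_Q\|L\zeta\|^2,&&F''(y)[y,iy]=0 .\end{aligned}$$

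Since $c\ne0$, every $\eta\in Y$ can be written uniquely as $\lambda_1y+\lambda_2\,iy+\zeta$ with real $\lambda_1,\lambda_2$ and $c(\zeta)=0$. Young's inequality yields

$$F''(y)[\eta,\eta]\ge\frac{|c|^4}{4\pi}\lambda_1^2+\frac34\sigma|\beta_n||c|^2\lambda_2^2+\Bigl(\frac{c_Q}2-C|c|^2-C\sigma\Bigr)\|L\zeta\|^2 .$$

The last bracket is positive for small $\sigma$, and (2.2) follows. $\square$

## 7. Verification of optimality conditions

We fix a rational $\sigma>0$ for which Lemmas 6.3 and 6.4 hold. The problems $(\mathrm P_n^{\mathrm I})$ and $(\mathrm P_n^{\mathrm{II}})$ satisfy (A1)–(A3). They share the state equation (5.1), the parameter $\nu=1/105$, and the bound $b$. They differ only in the desired state (6.2).

**THEOREM 7.1.** *For every $n$, the control $\bar u=0$ is a stationary point of $(\mathrm P_n^{\mathrm I})$.*

*(i) If $n\in S_-$, then $\bar u$ is the unique global minimizer and satisfies (SSC). The largest constant $\delta_n$ in (2.2) obeys $\delta_n\le C(3/4)^{\tau(n)}$.*

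*(ii) If $n\in S_0$, then $\bar u$ is the unique global minimizer and violates (SSC).*

*(iii) If $n\in S_+$, then $\bar u$ is not a local minimizer.*

*Proof.* By (6.3), we have $F'(0)=0$ and $F(y)=\frac12F''(0)[y,y]+N(y)$, where

$$F''(0)[y,y]=Q(y)+\sigma\int_\Omega\chi\bigl((2+\beta_n)(\operatorname{Im}y)^2-\beta_n(\operatorname{Re}y)^2\bigr)dx .$$

If $\beta_n\le0$, this form is nonnegative, and $N(y)>0$ for $y\ne0$. So $\bar u$ is the unique global minimizer. If $\beta_n<0$, then

$$F''(0)[y,y]\ge c_Q\|Ly^\perp\|^2+\sigma|\beta_n|\,|c(y)|^2,$$

which implies (SSC).

In all cases $F''(0)[\Phi,\Phi]=-\sigma\beta_n$, and $L\Phi$ is bounded. Together with Theorem 4.3, this gives the bound on $\delta_n$, the failure of (SSC) in (ii), and (iii). $\square$

**COROLLARY 7.2.** *Consider the control $\bar u=0$ and the problems $(\mathrm P_n^{\mathrm I})$.*

*(i) Each of the following properties of $n$ is undecidable: $\bar u$ satisfies (SSC); $\bar u$ is a local minimizer; $\bar u$ is a global minimizer.*

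*(ii) Let an algorithm, which need not always stop, accept $n$ only if $\bar u$ is a local minimizer. Then it fails to accept infinitely many $n$ for which $\bar u$ is the unique global minimizer.*

*(iii) There is no computable $G:\mathbb N\to\mathbb N$ such that $\delta_n\ge1/G(n)$ whenever (SSC) holds.*

*Proof.* Each property in (i) separates $S_-$ from $S_+$, so Lemma 3.1 applies.

The sets $S_\pm$ are recursively enumerable. If the algorithm in (ii) accepted all but finitely many $n\in S_0$, then $S_0\cup S_-$ would be recursively enumerable too. Then $S_+$ would be decidable, which is false.

A function $G$ as in (iii) would give a computable bound for $\tau$ on $S_-$. Then $S_-$ would be decidable, which is false as well. $\square$

Corollary 7.2 concerns exact optimality of a given control. Numerical verification asks for less, namely for a minimizer within some radius. The next theorem shows that a fixed radius does not help. A *polynomial control* is one whose components belong to $\mathbb Q[x_1,x_2]$.

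**THEOREM 7.3.** *There is $r>0$ such that the problems $(\mathrm P_n^{\mathrm{II}})$ have the following properties.*

*(i) For $n\in S_+\cup S_-$, every local minimizer satisfies (SSC).*

*(ii) Let an algorithm return a polynomial control $u_n$ for every $n$. Then there is $n\in S_+\cup S_-$ such that $\|u_n-u\|>r$ for every local minimizer $u$.*

*(iii) For every $r'\in(0,r)$ there is a polynomial control $u^*\in U_{ad}$, independent of $n$, with the following property. If $n\in S_0$, a global minimizer lies within distance $r'$ of $u^*$. If $n\notin S_0$, no stationary point lies within distance $r$ of $u^*$. It is undecidable which case occurs.*

*Proof.* Part (i) is contained in Lemma 6.4.

For (ii), we write $c=c(L^{-1}u)=\int_\Omega u\,L^{-1}(\chi\Phi)\,dx$ and set

$$d(u)=|\operatorname{Re}c|-|\operatorname{Im}c| .$$

The functional $d$ is Lipschitz continuous on $L^2$. The function $L^{-1}(\chi\varphi)$ is a polynomial in $t$ with rational coefficients. Therefore $d(u)$ can be computed to any accuracy for a polynomial control $u$.

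We have $\operatorname{Re}c^2=d(u)\,(|\operatorname{Re}c|+|\operatorname{Im}c|)$. So Lemma 6.4 provides a rational $d_0>0$ with

$$\pm d(u)\ge\tfrac13|c|\ge d_0\qquad\text{for all local minimizers }u,\ \text{if }n\in S_\pm .$$

Choose $r$ so small that $\|u-u'\|\le r$ implies $|d(u)-d(u')|\le d_0/2$.

Suppose that an algorithm contradicts (ii). For each $n$, compute a rational approximation of $d(u_n)$ with error below $d_0/4$. The set of those $n$ for which it is positive is decidable. It contains $S_+$ and is disjoint from $S_-$. This contradicts Lemma 3.1.

For (iii), note that $F$ is the same functional for all $n\in S_0$, and that it is invariant under $y\mapsto e^{i\vartheta}y$. By Lemmas 6.3 and 6.4, its global minimizers satisfy $|u|\le b/2$ and $c\ne0$. After a rotation, we obtain a continuous global minimizer $u^\dagger$ with $c^2=i|c|^2\ne0$. It has a positive distance from the closed set

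$$\mathcal Z=\bigl\{u\in L^2:\ |\operatorname{Im}c^2|\le\tfrac14|c|^2\bigr\}.$$

We decrease $r$ so that this distance exceeds $2r$. By the Weierstrass theorem, there is a polynomial control $u^*\in U_{ad}$ with $\|u^*-u^\dagger\|<r'$. For $n\notin S_0$, all stationary points lie in $\mathcal Z$ by Lemma 6.3, so their distance from $u^*$ exceeds $r$. Finally, $S_0$ is undecidable by Lemma 3.1. $\square$

Now consider any discretization of $(\mathrm P_n^{\mathrm{II}})$ with mesh size $h$. We call it *effective* if, given $n$ and a rational $h>0$, some discrete minimizer $\bar u_{n,h}$ can be computed to any accuracy in $L^2$. By Tarski's theorem, this holds if the discrete problems are explicitly given semialgebraic problems with rational data that possess minimizers. Finite elements with rational nodes and rational quadrature rules lead to problems of this kind.

**COROLLARY 7.4.** *For an effective discretization, there is no computable function $h:\mathbb N\to\mathbb Q\cap(0,\infty)$ such that $\bar u_{n,h(n)}$ is within distance $r/2$ of a local minimizer of $(\mathrm P_n^{\mathrm{II}})$ for all $n\in S_+\cup S_-$.*

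*Proof.* Approximating $\bar u_{n,h(n)}$ by a polynomial control up to $r/2$ would contradict Theorem 7.3 (ii). $\square$

Error estimates under (SSC) are usually stated for all sufficiently small $h$. By Theorem 7.3 (i) and Corollary 7.4, for systems this threshold and the constant in the estimate cannot, in general, both be bounded by computable functions of the data, even though (SSC) holds at every local minimizer.

## 8. Examples

### 8.1. The $3n+1$ problem

The proof of Theorem 7.1 uses only property (i) of Lemma 3.1. It also works with a single fixed point $n_-$, if the term $z^{-n_+}$ in (4.2) is dropped and $S_+=\emptyset$.

Let $g(1)=1$, $g(n)=n/2$ for even $n$, and $g(n)=(3n+1)/2$ for odd $n\ge3$. We take $n_-=1$. Then

$$K(\xi,\zeta)=\frac{\xi\zeta}{1-\xi\zeta}+\xi\zeta+\frac{\xi\zeta^2}{1-\xi\zeta^2}+\frac{\xi^5\zeta^3}{1-\xi^3\zeta^2},\qquad a_*=-\frac\omega{32z}.$$

Formulas (4.2), (5.1), and (6.2) now define a concrete family $(\mathrm P_n^{\mathrm I})$, and one may take $\sigma=1$. The zero control is the unique global minimizer for every $n$. It satisfies (SSC) if and only if the orbit of $n$ reaches $1$. Thus (SSC) holds for all $n$ if and only if the Collatz conjecture is true.

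### 8.2. A minimizer that cannot be certified

We return to the map $g$ of Lemma 3.1. Take a program that searches for a contradiction in Zermelo–Fraenkel set theory with choice (ZFC) and outputs $0$ if it finds one. Let $n$ be the code of the corresponding initial configuration. Then $n\in S_0$ if ZFC is consistent, and $n\in S_+$ otherwise.

By Theorem 7.1, whose proof can be carried out in ZFC, the zero control is a local minimizer of $(\mathrm P_n^{\mathrm I})$ if and only if ZFC is consistent. Suppose that ZFC is consistent. Then the zero control is the unique global minimizer of this problem. By Gödel's second incompleteness theorem, ZFC does not prove that it is even a local minimizer.
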